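# Robust bilevel optimization: an exact algorithm and the role of the leader's dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study robust bilevel pricing problems in which the leader's feasible set $X$, the followers' feasible set $Y$ and the uncertainty set $U$ of the followers' objective are rational polytopes. Kis, Kovács and Mészáros proved that an $\varepsilon$-optimal solution can be found in finitely many steps if a tolerance parameter is small enough. We solve the problem exactly and bound the running time. Given the $N$ vertices of $Y$, our algorithm takes $(N+m)^{d+1}\,\mathrm{poly}(L)$ time, where $d$ is the dimension of $X$, $m$ is the number of its inequalities and $L$ is the input length. The polytope $U$ is arbitrary, and all subproblems are linear programs. The algorithm returns the supremum, decides whether it is attained, and finds a segment that contains an $\varepsilon$-optimal decision for every $\varepsilon>0$. Two hardness results complement the bound. With the vertices listed, the decision problem is W[P]-complete in the parameter $d$, even if $Y$ is a simplex. With $Y$ a cube given by inequalities, it is $\Sigma_2^p$-complete even for $d=1$.

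**KEYWORDS**

Bilevel programming; robust optimization; reverse convex programming; parameterized complexity; demand response management

## 1. Introduction

A leader who sets prices rarely knows how its customers value the goods on offer. Robust bilevel optimization lets an adversary choose these valuations after the prices are announced and before the customers react. We consider the *Robust Bilevel Optimization Problem* (RBOP) of Kis, Kovács and Mészáros [1].

An instance consists of a rational vector $c$ and non-empty polytopes $X,U,Y\subset\mathbb R^n$, each given by rational inequalities. For prices $x$ and utilities $u$, the followers' optimal responses and the leader's profit are

$$\Omega(x,u)=\arg\max\{(u-x)^Ty \mid y\in Y\},\qquad f(x,y)=(c+x)^Ty .$$

The task is to find

$$z^\star=\sup_{x\in X}F(x),\qquad F(x)=\min\{f(x,y)\mid u\in U,\ y\in\Omega(x,u)\}. \tag{1}$$

The function $F$ can be discontinuous, and the supremum need not be attained.

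**Definition 1.1** ([1])**.** A triple $(x,y,u)$ with $x\in X$, $u\in U$, $y\in\Omega(x,u)$ and $f(x,y)=F(x)$ is *$\varepsilon$-optimal* if $z^\star-f(x,y)\le\varepsilon(|z^\star|+1)$.

The algorithm of [1] generates scenarios from a set $U_\delta$ that enlarges $U$ by a tolerance $\delta$. Theorem 4.5 of [1] states that for each $\varepsilon>0$ some $\delta>0$ makes this algorithm stop with an $\varepsilon$-optimal solution. That theorem does not specify $\delta$, bound the number of steps, or determine $z^\star$.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L$ | encoding length of the instance |
| $\hat Y$, $N$ | set and number of vertices of $Y$ |
| $\mathcal A$, $d$ | affine hull and dimension of $X$ |
| $m$ | number of inequalities in $X=\{x\in\mathcal A\mid A_jx\le a_j,\ j\in[m]\}$ |
| $\mathrm{poly}(L)$ | a polynomial in $L$ whose degree is an absolute constant |

**Main results.** Given the vertices of $Y$, we solve RBOP exactly in $(N+m)^{d+1}\mathrm{poly}(L)$ time (Theorem 4.4). The output consists of $z^\star$, the answer to whether it is attained, and a segment along which $F$ is affine and tends to $z^\star$. For any $\varepsilon>0$, one further linear program (LP) then gives an $\varepsilon$-optimal triple.

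In particular, RBOP is solvable in polynomial time if $d$ is fixed and the vertices of $Y$ can be listed in polynomial time, however complicated $U$ is. Without the list, the algorithm generates vertices through at most $N$ worst-case response computations. In contrast, the algorithm of [1] needs $\Omega(\varepsilon^{-(n-2)})$ iterations on a fixed instance in each dimension $n\ge3$, when $\delta$ is chosen as its analysis requires (Proposition 4.6).

Neither hypothesis of the polynomial case can be dropped. Unless FPT = W[P], the dimension $d$ cannot be removed from the exponent (Theorem 6.2). Unless P = NP, the quantity $N$ cannot be replaced by a polynomial in $L$, even for $d=1$ (Theorem 6.3). Both statements also hold for finding $\varepsilon$-optimal solutions with any fixed $\varepsilon<1$.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 introduces the tools. Section 4 presents and analyzes the algorithm, which Section 5 applies to demand response. Section 6 proves the hardness results, and Section 7 concludes.

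## 2. Literature review

### 2.1. Robust bilevel optimization

Bilevel optimization under uncertainty is surveyed in [2]. Buchheim, Henke and Hommelsheim [3] showed that interval uncertainty in the follower's objective can make a linear bilevel problem $\Sigma_2^p$-hard. For RBOP, $\Sigma_2^p$-hardness is proved in [1] by a reduction in which $d$ grows with the input.

Lefebvre and Thürauf [4] apply column-and-constraint generation to optimistic robust bilevel problems with a wait-and-see follower. They obtain exact solutions for discrete uncertainty or finitely many leader decisions. For polyhedral uncertainty they obtain arbitrary precision in finitely many iterations.

### 2.2. Bilevel problems of small dimension

Ketkov and Prokopyev [5] solve deterministic linear bilevel problems, including pessimistic ones, in polynomial time when the number of follower constraints is fixed. Buchheim and Duer [6] strengthen this to fixed-parameter tractability for a follower in inequality form. They also prove that the optimistic problem in that form is W[P]-complete in the number of follower variables.

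Sugishita and Carvalho [7] show that deterministic linear bilevel and pricing problems are NP-complete with one leader variable. Theorem 6.3 borrows their idea of storing a truth assignment in the digits of that variable.

### 2.3. Reverse convex and semi-infinite programming

A constraint $h(x)\ge0$ with $h$ convex is called *reverse convex*. Ueing [8] proposed solving programs with such constraints by reversing the objective together with a small subset of the constraints; see also [9,10]. Lemma 4.2 is a lexicographic form of this principle that needs no regularity assumption. Generating disjunctive constraints with a positive margin is a known device in generalized semi-infinite programming [11].

### 2.4. Positioning of the paper

The pessimistic algorithms of [5,6] enumerate the cells of a hyperplane arrangement. For RBOP, the natural arrangement can be exponentially large even when $d=2$ and $N$ is bounded. Indeed, the set of prices at which a given response can occur may be any projection of a polytope, as the proof of Theorem 6.2 shows, and planar projections can have exponentially many edges [12].

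We avoid computing these sets. We write RBOP as a limit of reverse convex programs with one constraint per vertex of $Y$ and per inequality of $X$. Reversing any of these constraints gives a compact linear system, and the limit can be computed exactly. We know of no earlier algorithm for RBOP that is polynomial in $N$ and $L$ for fixed $d$.

## 3. Preliminaries

Write $Y=\{y\mid By\le b\}$ and $U=\{u\mid Eu\le e\}$. We use two standard facts from [13]: LPs are solvable in polynomial time, and the vertices of a rational polyhedron have size bounded by an explicit polynomial in the size of its description.

A vertex $y\in\hat Y$ is *possible* at $x$ if $y\in\Omega(x,u)$ for some $u\in U$. Each $\Omega(x,u)$ is a face of $Y$, so $F(x)$ is the minimum of $f(x,y)$ over the vertices possible at $x$. A vertex attaining this minimum is a *worst-case response* to $x$. Define the *regret* of $y\in\hat Y$ at $x\in\mathbb R^n$ by

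$$g_y(x)=\min_{u\in U}\ \max_{y'\in Y}\ (u-x)^T(y'-y).$$

**Proposition 3.1.** *We have $g_y(x)\ge0$, with equality exactly when $y$ is possible at $x$. Moreover,*

$$g_y(x)=\min\{b^T\lambda-(u-x)^Ty\mid B^T\lambda=u-x,\ \lambda\ge0,\ Eu\le e\}, \tag{2}$$

*and $g_y$ is the maximum of finitely many affine functions of size $\mathrm{poly}(L)$, called its pieces.*

*Proof.* The inner maximum is non-negative and vanishes exactly when $y\in\Omega(x,u)$. This gives the first claim, since $U$ is compact. Dualizing the inner maximum gives (2). The dual of (2) is

$$\max\{x^T(y-y')-e^T\mu\mid By'\le b,\ E^T\mu=y-y',\ \mu\ge0\}.$$

Its feasible region is pointed and independent of $x$, and its optimum is finite for all $x$. The vertices of this region give the pieces. □

Fix an integer $Z$ of size $\mathrm{poly}(L)$ with $|f|<Z$ on $X\times Y$. Write $w=(z,x)\in\mathbb R^{n+1}$. Let $\mathcal H$ be the finite family of the following affine functions of $(w,t)$:

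- the slacks of all input inequalities of $X$, and $Z-z$;
- $f(x,y)-z$ and $f(x,y)-f(x,y')$, for $y,y'\in\hat Y$;
- $\ell(x)$ and $\ell(x)-t$, for each piece $\ell$ of each $g_y$.

This family is used only in the analysis. By the size bounds, we can compute from $L$ an integer $H\ge2$ of size $\mathrm{poly}(L)$ such that each member of $\mathcal H$, after positive scaling, has integer coefficients in $[-H,H]$. Put

$$\Gamma=(n+1)!\,H^{n+1},\qquad \eta=\frac1{3\Gamma^2}.$$

A *basic line* is the solution $w(t)$ of a system of $n+1$ equations $h(w,t)=0$, $h\in\mathcal H$, that is non-singular in $w$. By Cramer's rule,

$$w(t)=(\alpha+t\beta)/q, \tag{3}$$

where the integer $q\ge1$ and the entries of the integer vectors $\alpha,\beta$ are at most $\Gamma$ in absolute value.

**Proposition 3.2.** *Let $w,w'$ be basic lines and $h\in\mathcal H$. Then $h(w(t),t)$ and each coordinate of $w(t)-w'(t)$ have constant sign (negative, zero or positive) on $(0,\eta]$.*

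*Proof.* Scale $h$ as above, and let $q,q'$ be the denominators in (3). The function $q\,h(w(t),t)$ is affine in $t$ with integer coefficients, and its slope is at most $(n+2)H\Gamma\le\Gamma^2$ in absolute value. Each coordinate of $qq'(w(t)-w'(t))$ is of the same form, with slope at most $2\Gamma^2$ in absolute value.

On $(0,\eta]$, the linear term of each function is therefore smaller than $1$ in absolute value. The sign is that of the constant term if this is non-zero, and that of the slope otherwise. □

## 4. Generic solution method

### 4.1. Definition of the algorithm

For $K\subseteq\hat Y$ and a margin $t>0$, the *master problem* $\mathrm{MP}(K,t)$ asks for the lexicographically largest $(z,x)$ satisfying

$$x\in X,\qquad z\le Z,\qquad \big(z\le f(x,y)\ \text{ or }\ g_y(x)\ge t\big)\quad\forall y\in K. \tag{4}$$

Thus the leader must either accept the profit of a response in $K$ or rule that response out with margin $t$. The feasible set is closed and contains $\{-Z\}\times X$. Since $X$ is bounded and $z\le Z$, the lexicographic maximum exists.

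The algorithm has four steps.

1. If the vertices of $Y$ are listed, set $K:=\hat Y$. Otherwise let $K$ consist of any one vertex.
2. Solve $\mathrm{MP}(K,\eta)$, obtaining $(\bar z,\bar x)$.
3. Find a worst-case response $\bar y$ to $\bar x$. If $f(\bar x,\bar y)<\bar z$, add $\bar y$ to $K$ and return to Step 2.
4. Solve $\mathrm{MP}(K,\eta/2)$, obtaining $(z',x')$. Set $v:=2(\bar x-x')/\eta$ and $x^0:=\bar x-\eta v$. Return $(x^0,v,\bar y)$.

With the list, Step 3 amounts to solving (2) for each vertex. Without it, one can use the mixed-integer program in Step 3 of the algorithm of [1], followed by an LP that moves to a vertex of the optimal face.

### 4.2. Geometric illustration

For fixed $z$, each $y\in K$ forbids a convex set of prices, and the leader needs a point of $X$ outside all these obstacles. The obstacles may have exponentially many facets, and their boundaries may cross very often.

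However, consider a bounded hole between convex obstacles in the plane. Its highest point is the *lowest* point of the intersection of two of the obstacles. That point can be found by convex minimization, without describing either boundary. Lemma 4.2 gives the corresponding statement in dimension $d$.

### 4.3. Key properties

**Proposition 4.1.** *For each $K\subseteq\hat Y$ there is a basic line $w$ such that $w(t)$ solves $\mathrm{MP}(K,t)$ for all $t\in(0,\eta]$.*

*Proof.* For each $y\in K$, condition (4) requires either $f(x,y)-z\ge0$ or $\ell(x)-t\ge0$ for some piece $\ell$ of $g_y$. So the feasible set is a finite union of polyhedra defined by members of $\mathcal H$. Its lexicographic maximum is a vertex of one of them, and hence equals $w(t)$ for some basic line $w$.

By Proposition 3.2, the feasibility of $w(t)$ for $\mathrm{MP}(K,t)$ does not depend on $t\in(0,\eta]$. Neither does the lexicographic order between two basic lines. The largest feasible basic line is therefore optimal throughout. □

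**Lemma 4.2.** *Let $h_1,\dots,h_r:\mathbb R^n\to\mathbb R$ be convex, and let $\bar x$ be the lexicographic maximum of*

$$R=\{x\in\mathcal A\mid h_i(x)\ge0,\ i\in[r]\}.$$

*Then there is $I\subseteq[r]$ with $|I|\le d$ such that $\bar x$ is the lexicographic minimum of*

$$C_I=\{x\in\mathcal A\mid h_i(x)\le0,\ i\in I\}.$$

*Proof.* Choose affine functions $\ell_i\le h_i$ with $\ell_i(\bar x)=h_i(\bar x)$, and let $I_0=\{i\mid h_i(\bar x)=0\}$. Let $\succ$ denote the lexicographic order. The set $S=\{x\in\mathcal A\mid x\succ\bar x\}$ is convex.

No $x\in S$ satisfies $\ell_i(x)\ge0$ for all $i\in I_0$. Otherwise the points of the segment $(\bar x,x]$ close to $\bar x$ would satisfy $\ell_i\ge0$ for all $i\in[r]$, and would lie in $R\cap S$.

Apply Helly's theorem in $\mathcal A$ to $S$ and the sets $\{\ell_i\ge0\}$, $i\in I_0$. Some subfamily with at most $d+1$ members has empty intersection. It includes $S$, because all the other sets contain $\bar x$. Hence there is $I\subseteq I_0$ with $|I|\le d$ such that no point of $S$ satisfies $\ell_i\ge0$ for all $i\in I$.

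Clearly $\bar x\in C_I$. If $x\in C_I$, then for $i\in I$,

$$\ell_i(2\bar x-x)=-\ell_i(x)\ge-h_i(x)\ge0 .$$

Thus $2\bar x-x\notin S$, which means $x\succeq\bar x$. □

**Proposition 4.3.** *For non-empty $K\subseteq\hat Y$ and $t\in\{\eta,\eta/2\}$, problem $\mathrm{MP}(K,t)$ can be solved in $(|K|+m)^{d+1}\mathrm{poly}(L)$ time.*

*Proof.* Fix a rational $\zeta\le Z$ of size $\mathrm{poly}(L)$, and let $R(\zeta)$ be the compact set of all $x$ for which $(\zeta,x)$ satisfies (4). It has the form of Lemma 4.2, with the $r=|K|+m$ convex functions

$$a_j-A_jx\quad(j\in[m]),\qquad \max\{f(x,y)-\zeta,\ g_y(x)-t\}\quad(y\in K).$$

The reversed constraint of a vertex $y$ reads $f(x,y)\le\zeta$ and $g_y(x)\le t$. By (2), this is a linear system in $x$ and a separate copy of $(u,\lambda)$. So for $|I|\le d$, the set $C_I$ is the projection of a polyhedron of size $\mathrm{poly}(L)$.

By $n$ successive LPs we either find the lexicographic minimum $x_I$ of $C_I$ or learn that there is none. Each of these LPs optimizes over a face of that polyhedron, so all numbers have size $\mathrm{poly}(L)$.

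There are at most $(d+1)r^d$ sets $I$. For each candidate $x_I$, we test membership in $R(\zeta)$ by checking $m$ inequalities and solving $|K|$ LPs of the form (2). By Lemma 4.2, the set $R(\zeta)$ is empty if no candidate passes, and otherwise its lexicographic maximum is the largest candidate that passes. This takes $r^{d+1}\mathrm{poly}(L)$ time.

The optimal $z$ is the largest $\zeta\in[-Z,Z]$ with $R(\zeta)\ne\emptyset$. By Proposition 4.1 and (3), its denominator is at most $6\Gamma^3$. Hence $\mathrm{poly}(L)$ bisection steps followed by continued fraction rounding [13, Chapter 6] determine $z$ exactly. The lexicographic maximum of $R(z)$ completes the solution. □

**Theorem 4.4.** *The algorithm stops after at most $N$ iterations, and its output $(x^0,v,\bar y)$ has size $\mathrm{poly}(L)$. With $x(t)=x^0+tv$, the following hold.*

*(a) For every $t\in(0,\eta]$, we have $x(t)\in X$, and $\bar y$ is a worst-case response to $x(t)$.*

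*(b) We have $z^\star=f(x^0,\bar y)$, so that $F(x(t))=z^\star+t\,v^T\bar y$ on $(0,\eta]$. The supremum is attained if and only if $v^T\bar y=0$.*

*(c) If the vertices of $Y$ are listed, the total running time is $(N+m)^{d+1}\mathrm{poly}(L)$. Otherwise, a run of $k$ iterations takes $k(k+m)^{d+1}\mathrm{poly}(L)$ time outside Step 3.*

*Proof.* In Step 3 we have $g_{\bar y}(\bar x)=0<\eta$. If $\bar y\in K$, then (4) gives $\bar z\le f(\bar x,\bar y)$, and the loop ends. So every iteration but the last adds a new vertex to $K$. There are at most $N$ iterations, and only one if $K=\hat Y$ from the start. Part (c) now follows from Proposition 4.3.

Let $K$ be the final set. By Proposition 4.1, the solutions of $\mathrm{MP}(K,t)$ for $t\in(0,\eta]$ form a basic line. Step 4 recovers its $x$-part from two of its points, so this line is $(z(t),x(t))$ for an affine function $z(t)$. In particular $x(t)\in X$, and the size bound follows from (3).

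A vertex $y$ is possible at $x(t)$ exactly when all pieces of $g_y$ are non-positive there. By Proposition 3.2, the set of possible vertices and the order of the values $f(x(t),y)$, $y\in\hat Y$, do not depend on $t\in(0,\eta]$. Since $\bar y$ is a worst-case response to $x(\eta)=\bar x$, part (a) follows.

The stopping test gives $z(\eta)\le f(x(\eta),\bar y)$. Applying Proposition 3.2 again, we get

$$z(t)\le f(x(t),\bar y)=F(x(t))\le z^\star\qquad(0<t\le\eta). \tag{5}$$

Now take any $x\in X$. If $t\in(0,\eta]$ is smaller than every positive regret $g_y(x)$, $y\in\hat Y$, then $(F(x),x)$ satisfies (4). Therefore

$$F(x)\le z(t)\quad\text{for all sufficiently small }t>0. \tag{6}$$

Letting $t\to0$ in (6) and taking the supremum over $x$ gives $z^\star\le z(0)$. Letting $t\to0$ in (5) then gives $z(0)=f(x^0,\bar y)=z^\star$.

If $v^T\bar y=0$, then $x(\eta)$ attains $z^\star$. Conversely, if $F(x)=z^\star$ for some $x\in X$, then (5) and (6) give $F(x(t))=z^\star$ for small $t$, and so $v^T\bar y=0$. □

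**Corollary 4.5.** *Given the output of the algorithm and a rational $\varepsilon>0$, an $\varepsilon$-optimal triple can be computed in time polynomial in $L$ and the size of $\varepsilon$.*

*Proof.* Take $t=\min\{\eta,\ \varepsilon/(1+|v^T\bar y|)\}$, and let $u$ be optimal in (2) for $x(t)$ and $\bar y$. Then $\bar y\in\Omega(x(t),u)$ and $z^\star-F(x(t))\le\varepsilon$. □

The running time in Theorem 4.4(c) also holds with $N$ replaced by the size of any given list of vertices that contains a worst-case response to every $x\in X$. It suffices to use that list in Steps 1 and 3.

### 4.4. Comparison with scenario generation

In [1], the set $U_\delta$ arises by relaxing each inequality $\alpha^Tu\le\alpha_0$ of $U$ to $\alpha^Tu\le\alpha_0+\delta|\alpha_0|+\delta$. Each iteration adds one scenario from $U_\delta$. The algorithm stops when the best value of $F$ found reaches the optimistic optimum over the stored scenarios. Its accuracy guarantee rests on choosing $\delta$ so that the supremum $z^\delta$ over $U_\delta$ satisfies

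$$z^\delta\ge z^\star-\varepsilon(|z^\star|+1). \tag{7}$$

**Proposition 4.6.** *For each $r\ge1$ there is an instance with $Y=[0,1]^{r+2}$ on which, for every $\varepsilon<1/(3r+2)$ and every $\delta>0$ satisfying (7), the algorithm of [1] makes at least $((3r+2)\varepsilon)^{-r}$ iterations.*

*Proof.* Index the coordinates by $0,\dots,r+1$, and let $D=\{x\in\mathbb R^{r+1}\mid x\ge0,\ \sum_jx_j=1\}$. Take $X=D\times[0,2]$, $U=D\times\{1\}$ and $c=(-3,\dots,-3,0)$.

The adversary can match the first $r+1$ prices exactly, so these coordinates contribute $1-3(r+1)$ to $F(x)$. The last coordinate contributes $x_{r+1}$ if $x_{r+1}<1$, and $0$ otherwise. Hence $z^\star=-3r-1$. Over $U_\delta$, the last utility can drop to $1-2\delta$, so $z^\delta=z^\star-\min\{1,2\delta\}$. Condition (7) thus forces $2\delta\le(3r+2)\varepsilon$.

Suppose that some $x\in D$ is not dominated by the first $r+1$ coordinates of any stored scenario. At these prices, every response to a stored scenario has a zero among its first $r+1$ coordinates. Its profit is therefore at least $-3r>z^\star$, and the algorithm cannot stop.

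At termination, the sets $\{x\in D\mid x_j\le u_j,\ 0\le j\le r\}$ of the stored scenarios $u$ must consequently cover $D$. Each lies in a reflected copy of $D$ scaled by $\sum_{j=0}^ru_j-1\le2\delta$. Comparing $r$-dimensional volumes shows that at least $(2\delta)^{-r}$ scenarios are needed. □

For $r=1$, this means at least $1/(5\varepsilon)$ iterations on an instance that our algorithm solves exactly in at most eight.

## 5. Application to Demand Response Management

### 5.1. Problem definition and running time

In the model of [1, Section 5], a retailer offers one tariff over $T$ periods to $M$ consumers. Consumer $i$ chooses a load vector from a polytope $Y_i\subset\mathbb R^T$, defined by bounds on each period and on the total load. The utilities of all consumers range over a joint polytope $U$. Repeating the tariff once per consumer gives an instance of RBOP with $n=MT$ and $Y=\prod_iY_i$. Here $d\le T$ is the number of free tariff parameters.

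**Corollary 5.1.** *The demand response problem can be solved exactly in $((T+1)^M2^{MT}+m)^{d+1}\mathrm{poly}(L)$ time. If each consumer schedules exactly one unit of load, so that each $Y_i$ is the standard simplex, then $(T^M+m)^{d+1}\mathrm{poly}(L)$ time suffices.*

*Proof.* At a vertex of $Y_i$, either all coordinates are at a bound, or all but one are and the total is at a bound. This leaves at most $2^T+2T\cdot2^{T-1}=(T+1)2^T$ candidates, which can be enumerated and checked directly. The standard simplex has $T$ vertices. Apply Theorem 4.4. □

The second bound is polynomial for fixed $M$ and $d$, with any number of periods and any polyhedral dependence among the utilities.

### 5.2. Sample instance

The example in [1, Section 5.2] has one unit of load, three periods, $X=[0,10]^3$, $c=-(1,1,100)$ and $U=\{u\in[0,10]^3\mid u_1+u_2\ge10,\ u_3=6\}$.

A positive value in $\mathrm{MP}(\hat Y,t)$ requires the third period to have regret at least $t$. Testing $u=(5,5,6)$ shows that then $\min\{x_1,x_2\}\le x_3-1-t$. The cheaper of the first two periods is then a possible response, so $z\le8-t$. Equality holds at $x=(9-t,9-t,10)$. Hence $z^\star=z(0)=8$, and by (6) this value is not attained.

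## 6. Computational Complexity

The *decision version* of RBOP asks whether $F(x)\ge\zeta$ for some $x\in X$, where the rational $\zeta$ is part of the input. In this section, we add the function $z-\zeta$ to $\mathcal H$ before choosing $H$ and $\eta$.

**Lemma 6.1.** *In a yes-instance, one of the candidates $x_I$ from the proof of Proposition 4.3, formed with $K=\hat Y$ and $t=\eta$, satisfies $x_I\in X$ and $F(x_I)\ge\zeta$.*

*Proof.* By (6), we have $z(t)\ge\zeta$ for small $t$. Proposition 3.2 gives $z(\eta)\ge\zeta$, so $R(\zeta)\neq\emptyset$. By Lemma 4.2, the set $R(\zeta)$ contains a candidate. Every $x\in R(\zeta)$ satisfies $f(x,y)\ge\zeta$ for all vertices $y$ possible at $x$. □

Both reductions below take an integer $G\ge1$ and produce instances with $z^\star\le0$ in the no-case and $\max_XF\ge G$ in the yes-case. The threshold is $\zeta=G$. For fixed $\varepsilon<1$ and $G>\varepsilon/(1-\varepsilon)$, an $\varepsilon$-optimal triple has positive value exactly in the yes-case. So the hardness extends to approximation.

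### 6.1. RBOP with listed vertices is W[P]-complete

A problem with parameter $d$ is in W[P] if a nondeterministic machine decides inputs of length $s$ in $\varphi(d)s^{O(1)}$ steps, of which at most $\varphi(d)\log s$ are nondeterministic, for a computable $\varphi$. *Weighted Circuit Satisfiability* asks whether a circuit accepts an input with exactly $k$ ones. It is W[P]-complete in the parameter $k$ [14].

**Theorem 6.2.** *If $\hat Y$ is part of the input, the decision version of RBOP is W[P]-complete in the parameter $d$. It remains W[P]-hard if $Y$ is a simplex and $X$ is an affine image of a $d$-cube, with $m=2d$.*

*Proof.* For membership, guess $I$ using $O(d\log(N+m))$ bits. Compute $x_I$ and check that $x_I\in X$ and $F(x_I)\ge\zeta$. This takes polynomial time and is correct by Lemma 6.1.

For hardness, take a circuit with $q\ge3$ inputs and a parameter $k$ with $2\le k\le q$. Put $d=2k$. Let $P\subset\mathbb R^d$ be the product of $k$ copies of the polygon $\mathrm{conv}\{(i,i^2)\mid i\in[q]\}$, and write its facet inequalities as $p_l^T\xi\le\pi_l$, $l\in[kq]$. The vertices of $P$ correspond to tuples in $[q]^k$. Call a tuple *accepted* if its entries are distinct and the circuit accepts the input whose ones are at these positions.

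Build a circuit of NOT gates and binary AND gates that recognizes accepted tuples from their indicator variables $\rho_{ji}$, $j\in[k]$, $i\in[q]$. We use the standard linear encoding of a circuit, as in [6]. Let $\tilde Q$ be the polytope of all $(\xi,\rho,\gamma)$ with

$$\rho\ge0,\qquad \sum_i\rho_{ji}=1,\qquad(\xi_{2j-1},\xi_{2j})=\sum_i\rho_{ji}\,(i,i^2)\qquad(j\in[k]),$$

whose gate values $\gamma$ lie in $[0,1]$ and satisfy the following conditions:

- a NOT gate with input $s$ has value $1-s$;
- an AND gate with inputs $s,s'$ has value between $s+s'-1$ and $\min\{s,s'\}$;
- the output gate has value $0$.

Let $Q\subseteq P$ be the projection of $\tilde Q$ to $\xi$. If $\xi$ is a vertex of $P$, then $\rho$ is forced to be its indicator vector, and all gates are forced to their Boolean values. So a vertex lies in $Q$ exactly when its tuple is not accepted. In particular $Q\ne\emptyset$, since $(1,\dots,1)$ is not accepted. As $Q$ is convex and closed, an accepted tuple exists if and only if $\operatorname{int}P\not\subseteq Q$.

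Now let the leader choose $\xi\in[0,q^2]^d$, and let the adversary choose $(\xi',\rho,\gamma)\in\tilde Q$ and $\sigma\in[0,dq^2]$. The following table defines $X$ and $U$.

| Coordinate | Price $x$ | Utility $u$ |
|---|---|---|
| copy $j\in[d]$ | $\xi_j$ | $\xi'_j$ |
| copy $0$ | $-\sum_j\xi_j$ | $-\sum_j\xi'_j$ |
| slack | $0$ | $\sigma$ |
| facet $l\in[kq]$ | $\pi_l-p_l^T\xi$ | $\sigma$ |
| auxiliary | $0$ | $(\rho,\gamma)$ |

Let $Y$ be the convex hull of the origin and the unit vectors of the non-auxiliary coordinates. Choose $c$ so that, throughout $X$, the copy and slack vertices give profit at least $G$ and the facet vertices give profit at most $0$. The origin gives profit $0$. There are three cases.

- If $\xi\notin\operatorname{int}P$, take $\sigma=dq^2$. A facet vertex maximizing $p_l^T\xi-\pi_l$ is then optimal for the follower, so $F\le0$.
- If $\xi\in Q$, take $\xi'=\xi$ and $\sigma=0$. The origin is then optimal, so $F\le0$.
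- If $\xi\in\operatorname{int}P\setminus Q$, the follower strictly prefers the slack vertex to every facet vertex. The $d+1$ copy values of $u-x$ sum to zero, and they do not all vanish because $\xi'\ne\xi$. So some copy vertex is strictly preferred to the origin. Hence $F\ge G$.

The construction takes polynomial time and has $d=2k$, as required. □

### 6.2. RBOP is $\Sigma_2^p$-complete with one free price

**Theorem 6.3.** *The decision version of RBOP is $\Sigma_2^p$-complete. It remains $\Sigma_2^p$-hard for $d=1$ and $Y=[0,1]^n$, and hence for demand response with one consumer and one free tariff parameter.*

*Proof.* By Lemma 6.1, a yes-instance has a witness $x$ of polynomial size. It remains to verify, for all vertices $y$, that $g_y(x)>0$ or $f(x,y)\ge\zeta$. Vertices have polynomial size and can be recognized in polynomial time, and the condition is checked by one LP. This proves membership.

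For hardness, let $\psi$ be a CNF formula in $\nu$ variables with three literals per clause. Deciding whether some assignment of the first $k$ variables has no satisfying extension is $\Sigma_2^p$-complete [15].

The leader chooses $\theta\in[0,1]$. The adversary chooses $\theta'\in[0,1]$ and $s\in[0,1]^\nu$ such that the literal values in each clause sum to at least $1$, and

$$0\le2^k\theta'-\sum_{i=1}^k2^{i-1}s_i\le1. \tag{8}$$

These constraints are feasible with all $s_i=1/2$. Put $W=G+1$ and $J=W(\nu+2)-1$. Define an instance with $n=2\nu+3$ and $Y=[0,1]^n$ as follows.

| Coordinates | Price $x$ | Utility $u$ | $c$ |
|---|---|---|---|
| pair $i\in[\nu]$ | $(1,1)$ | $(s_i,1-s_i)$ | $(-1-W,-1-W)$ |
| copy pair | $(\theta,1-\theta)$ | $(\theta',1-\theta')$ | $(-W,-W)$ |
| last | $J$ | $J+1$ | $0$ |

Consider an optimal vertex $y$. Its last coordinate is $1$, and $y_j=1$ requires $u_j\ge x_j$. So pair $i$ contains at most one $1$, and it contains one only if $s_i$ is binary. The copy pair contains two ones only if $\theta'=\theta$.

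Thus $y$ has at most $\nu+2$ ones outside the last coordinate. With exactly $\nu+2$ ones, the profit is $J-W(\nu+2)+1=0$. With fewer, it is at least $J-W(\nu+1)=G$.

A vertex with $\nu+2$ such ones is possible at $\theta$ exactly when some satisfying assignment $s$ of $\psi$ fulfils (8) with $\theta'=\theta$. The intervals that (8) assigns to the $2^k$ partial assignments cover $[0,1]$, and the midpoint of each lies in no other. If every partial assignment has a satisfying extension, then $F\equiv0$. If one has none, then $F\ge G$ at the midpoint of its interval. □

## 7. Conclusions

Given the vertices of the followers' polytope, RBOP can be solved exactly in $(N+m)^{d+1}\mathrm{poly}(L)$ time, for any polytope of uncertain utilities. The hardness results show that, under standard assumptions, polynomial time requires restrictions on both the leader's dimension and the followers' polytope.

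We do not claim that the exponent $d+1$ is optimal. The analysis also assumes exact arithmetic, and we have not implemented the method. The margin $\eta$ has polynomial size but is far below floating-point tolerances, so a practical version would probably treat it symbolically.
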